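# Finite solvability for variational inequalities in ℝⁿ and outer billiards

Claude

*Autonomous unpublished manuscript*

**Abstract**
Balaj, Castellani and Giuli derived existence results for equilibrium problems from the pseudomonotonicity of $-f$ and the finite solvability property of the bifunction $f$, a weakening of the finite intersection property. We ask which variational inequalities meet these two requirements. A complete answer is given for single-valued operators on the whole of $\mathbb R^n$, $n\ge2$, under the closedness and coercivity conditions of those authors. The dimension must be even, and the operator is determined, up to a positive function, by the outer billiard around its solution set with respect to a symplectic form. We also prove that, on a convex body in $\mathbb R^n$, $n\ge2$, finite solvability and the finite intersection property coincide for every continuous operator with totally disconnected zero set. A single segment of zeros can separate them.

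**Keywords** Variational inequality · Finite solvability property · Generalized monotonicity · Outer billiard

## 1 Introduction

Many existence theorems for equilibrium problems and variational inequalities pass through the dual, or Minty, problem. John (2001) characterized proper quasimonotonicity by the solvability of this problem on all compact convex subsets, and Cotrina and Svensson (2021) isolated the finite intersection property on which such arguments rest.

Balaj et al. (2023) showed that the weaker finite solvability property is enough, under closedness, convexity and coercivity conditions, when the opposite of the bifunction is pseudomonotone. Their examples are one-dimensional and do not come from variational inequalities, which they mention as a subject for further study. This suggests a question that, to our knowledge, has not been considered: *which operators satisfy their assumptions, and do any of them lack the finite intersection property?*

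We answer it for single-valued operators on $\mathbb R^n$. Although the assumptions involve only signs, they force the existence of a symplectic form, and the operator is recovered from its solution set through the outer billiard construction of Tabachnikov (1995). The finite intersection property fails exactly when the solution is not unique. The closest earlier result is the description of the pseudoaffine maps on $\mathbb R^n$ by Bianchi et al. (2003). There both $F$ and $-F$ are pseudomonotone, so the finite intersection property always holds. We apply their theorem to an auxiliary map which records the behaviour of $F$ at infinity.

Section 2 collects definitions and known results. Section 3 compares the two properties on a convex body, for continuous operators without any monotonicity. Section 4 contains the main result (Theorem 7) and the exact list of operators on $\mathbb R^n$ covered by the noncompact existence theorem of Balaj et al. (Theorem 9).

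## 2 Preliminaries

Throughout, $n\ge2$, $S$ is the unit sphere of $\mathbb R^n$, and a convex body is a compact convex set with nonempty interior. Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and $F:X\to\mathbb R^n$, we consider the problem

$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge0,\ \forall y\in X, \tag{VI}$$

where $f(x,y)=\langle F(x),y-x\rangle$. Put $P(x)=\{a\in X: f(x,a)<0\}$.

We call $D\subseteq X$ *solvable* if some $y\in X$ satisfies $f(a,y)\le0$ for all $a\in D$, and *finitely solvable* if all its finite subsets are solvable. The bifunction $f$ has

- the *finite intersection property* on $X$ (Cotrina and Svensson 2021) if $X$ is finitely solvable;
- the *finite solvability property* on $X$ (Balaj et al. 2023) if $P(x)$ is finitely solvable for each $x\in X$.

Solvability of $X$ itself means that the Minty problem has a solution. For (VI), Theorem 6 of Balaj et al. (2023) takes the following form, its assumption on the sublevel sets of $f(x,\cdot)$ being automatic.

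**Theorem 1** (Balaj et al. 2023) *Problem (VI) has a solution provided that:*

- (i) *the set $\{x\in X:f(x,y)\ge0\}$ is closed for every $y\in X$;*
- (ii) *$-f$ is pseudomonotone, that is, $f(x,y)<0$ implies $f(y,x)>0$;*
- (iii) *there are a compact convex set $C_0\subseteq X$ and a compact set $K_0\subseteq X$ such that $P(x)\cap C_0\ne\emptyset$ for all $x\in X\setminus K_0$;*
- (iv) *$f$ has the finite solvability property on every compact convex set $C$ with $C_0\subseteq C\subseteq X$.*

The labels (i)–(iv) will always refer to these conditions. They are unaffected if $F$ is multiplied by a positive function, and they remain true if $C_0$ is enlarged. Condition (iv) implies the finite solvability property on $X$.

We shall use the theorem of Hartman and Stampacchia (1966), by which (VI) has a solution when $X$ is compact and $F$ is continuous. We also use the fact that a continuous self-map $\varphi$ of a Euclidean unit sphere with $\langle\varphi(v),v\rangle\ge0$ for all $v$ is onto, being homotopic to the identity. Two more results are needed.

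**Lemma 2** (Kinoshita 1952) *Let $\varphi$ be a continuous self-map of a convex body. The fixed point set of $\varphi$ has a connected component, called essential, each neighbourhood of which contains a fixed point of every continuous self-map sufficiently close to $\varphi$ in the uniform norm.*

**Lemma 3** (Bianchi et al. 2003) *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and pseudoaffine, that is, the implication $\langle T(x),y-x\rangle\ge0\Rightarrow\langle T(y),y-x\rangle\ge0$ holds for both $T$ and $-T$. Then $T(x)=g(x)(Ax+b)$ for some positive function $g$, skew-symmetric matrix $A$ and vector $b$.*

## 3 Variational inequalities on compact sets

For a continuous operator on a convex body, the two properties can differ only if the operator vanishes on a nontrivial continuum.

**Theorem 4** *Let $X\subseteq\mathbb R^n$ be a convex body and $F:X\to\mathbb R^n$ be continuous, with empty or totally disconnected zero set. The following are equivalent:*

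- (a) *$f$ has the finite solvability property on $X$;*
- (b) *$f$ has the finite intersection property on $X$;*
- (c) *$X$ is solvable.*

**Proof** Only (a)⇒(c) needs an argument. By compactness and continuity, the closure of a finitely solvable set is solvable.

Let $\pi$ be the metric projection onto $X$. A point $x$ is fixed by $x\mapsto\pi(x+F(x))$ exactly when $f(x,y)\le0$ for all $y\in X$. If $F(x)\neq0$ at such a point, then $\operatorname{int}X\subseteq P(x)$ and (c) follows. Otherwise the fixed points are the zeros of $F$, and Lemma 2 gives an essential component of the form $\{z\}$.

For each $u\in S$ there are therefore points $x_k\to z$ with $x_k=\pi(x_k+F(x_k)+u/k)$, that is,

$$f(x_k,y)\le-\tfrac1k\langle u,y-x_k\rangle,\quad\forall y\in X. \tag{1}$$

Every finite subset of $X(u)=\{a\in X:\langle u,a-z\rangle>0\}$ lies in $P(x_k)$ for large $k$. Hence $\operatorname{cl}X(u)$ is solvable. If $z$ is a boundary point of $X$, we obtain (c) by taking for $u$ an inner normal at $z$.

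Suppose that $z\in\operatorname{int}X$. Fix $a\in X$ and choose $u\in S$ orthogonal to $a-z$. Let $y_+$ and $y_-$ solve $\operatorname{cl}X(u)$ and $\operatorname{cl}X(-u)$, respectively. These sets cover $X$, so

$$\min\{f(x,y_+),f(x,y_-)\}\le0,\quad\forall x\in X. \tag{2}$$

If $z\notin[y_-,y_+]$, there is $v\in S$ with $\langle v,y_\pm-z\rangle<0$. The points $x_k$ associated with $v$ are eventually interior, so (1) gives $F(x_k)=-v/k$. Then $f(x_k,y_\pm)>0$ for large $k$, contrary to (2).

Thus $z\in[y_-,y_+]$. Since $a$ belongs to both halves of $X$, we have $f(a,y_\pm)\le0$, and hence $f(a,z)\le0$. As $a$ was arbitrary, $X$ is solvable. □

The theorem fails in dimension one, as $F(x)=-x$ on $[-1,1]$ shows. In every dimension $n\ge2$, its conclusion can fail when the zero set is an arbitrarily short segment.

**Example 1** Let $m=n-1$, $0<\eta\le1/(8m)$ and $X=\{(p,r)\in\mathbb R^m\times[0,1]:\|p\|\le1\}$. Let $v_0,\dots,v_m$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Put

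$$a_i=(v_i,0),\qquad X_i=\{x\in X:\|x-a_i\|<\eta\},\qquad \gamma_0(p,r)=2\|p\|+\max\{r-\eta,0\}.$$

Choose a continuous function $\gamma$ equal to $\gamma_0$ outside $\bigcup_iX_i$ and such that $1-\frac1{2m}=\gamma(a_i)\le\gamma\le\gamma_0$ on $X_i$. The operator

$$F(p,r)=-\big((1-r)p,\ \gamma(p,r)\big)$$

vanishes exactly on $\{0\}\times[0,\eta]$, and

$$f\big((p,r),(q,1)\big)=-(1-r)\big(\langle p,q\rangle-\|p\|^2+\gamma(p,r)\big). \tag{3}$$

The inequality $f((0,1),(q,s))\le0$ forces $s=1$, while $\sum_if(a_i,(q,1))=\frac{m+1}{2m}>0$. Hence the finite intersection property fails.

The point $(-v_j,1)$ solves $X\setminus X_j$. Indeed, for $q=-v_j$ the last factor in (3) is at least $\|p\|-\|p\|^2$ outside $\bigcup_iX_i$, and at least $\frac1{2m}-\eta$ on $X_i$ for $i\ne j$.

Finally, given $x=(p,r)$, choose $j$ with $\langle p,v_j\rangle\le-\|p\|/m$. For $(q,s)\in X_j$ we have

$$f(x,(q,s))\ge\frac{(1-r)\|p\|}{2m}-\gamma(x)(s-r)\ge0.$$

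The last inequality is clear if $r\ge\eta$, and follows from $\gamma(x)\le2\|p\|$ and $s<\eta$ if $r<\eta$. So $P(x)\subseteq X\setminus X_j$, and the finite solvability property holds.

## 4 Coercive variational inequalities

From now on $X=\mathbb R^n$, so that the solutions of (VI) are the zeros of $F$. Let $Z$ be a nonempty compact convex set and $B$ an invertible skew-symmetric matrix, which requires $n$ to be even. We say that $p\in Z$ is a *skew projection* of $x$ if

$$\langle B(x-p),z-p\rangle\le0,\quad\forall z\in Z.$$

Such a point exists by the Hartman–Stampacchia theorem.

**Definition 1** The pair $(Z,B)$ is *regular* if, for every $x\notin Z$, all skew projections of $x$ lie on one line through $x$. An *outer billiard operator* of a regular pair is a map $F:\mathbb R^n\to\mathbb R^n$ which vanishes on $Z$ and satisfies

$$F(x)=g(x)\,B\big(p(x)-x\big),\quad\forall x\notin Z,$$

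where $g(x)>0$ and $p(x)$ is a skew projection of $x$.

Since $Z$ is convex, regularity makes the direction of $F(x)$ independent of the choice of $p(x)$. The hyperplane $\{y:f(x,y)=0\}$ supports $Z$ at $p(x)$. For a smooth strictly convex body this construction is due to Tabachnikov (1995): the point $p(x)$ is unique, and $x\mapsto2p(x)-x$ is, up to orientation, the outer billiard map for the symplectic form $\langle B\,\cdot,\cdot\rangle$. See also Albers et al. (2024).

If $p,p'$ are skew projections of $x,x'$, and $w=B(x-p)$, $w'=B(x'-p')$, skew-symmetry gives

$$\langle w-w',x-x'\rangle=\langle w,p-p'\rangle+\langle w',p'-p\rangle\ge0, \tag{4}$$

both summands being nonnegative.

The first lemma will produce the matrix $B$.

**Lemma 5** *Let $\theta:S\to S$ be any map such that, for all $u,v\in S$,*

$$\langle\theta(u),u\rangle=0,\qquad\min\{\langle\theta(u),v\rangle,\langle\theta(v),u\rangle\}\le0. \tag{5}$$

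*Then there is a nonzero skew-symmetric matrix $A$ such that $Au=\|Au\|\theta(u)$ for all $u\in S$.*

**Proof** Conditions (5) persist on the closure of the graph of $\theta$. Take a Borel selection $\tau$ of this closure, for instance the lexicographic minimum, and extend it to $\mathbb R^n\setminus\{0\}$ by $\tau(tu)=\tau(u)$ for $t>0$. Let $\mu$ be the standard Gaussian measure.

The set $\{(u,v):\langle\tau(u),v\rangle>0\}$ has $\mu\otimes\mu$-measure $1/2$ and is disjoint from its image under $(u,v)\mapsto(v,u)$. Moreover, $\langle\tau(u),v\rangle\neq0$ almost everywhere. Therefore

$$\operatorname{sgn}\langle\tau(u),v\rangle=-\operatorname{sgn}\langle\tau(v),u\rangle \tag{6}$$

for almost all $(u,v)$. Call $u$ *good* if (6) holds for almost all $v$. Almost every point is good, and $\tau(-u)=-\tau(u)$ whenever $u$ and $-u$ are good.

For almost all $(u_1,u_2)$, the points $u_1$, $u_2$, $u_1+u_2$ are good and $\langle\tau(u_1),u_2\rangle\ne0$. The latter implies $\tau(u_1)\ne\pm\tau(u_2)$. By (6), almost every $v$ in the nonempty open wedge $\{v:\langle\tau(u_i),v\rangle>0,\ i=1,2\}$ satisfies $\langle\tau(u_1+u_2),v\rangle>0$. By Farkas' lemma, $\tau(u_1+u_2)$ is then a nonnegative combination of $\tau(u_1)$ and $\tau(u_2)$.

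Fix $w\in\mathbb R^n$ and let $E$ be either of the cones

$$E_1=\{u:\langle\tau(u),w\rangle>0\},\qquad E_2=\{u:\langle\tau(u),w\rangle\le0\}.$$

We have just seen that $u_1+u_2\in E$ for almost all $(u_1,u_2)\in E\times E$. If $p,q$ are Lebesgue density points of $E$, then $E\cap(x-E)$ has positive measure for all $x$ near $p+q$. By Fubini's theorem almost all these $x$ belong to $E$, so a neighbourhood of $p+q$ consists of density points. Since $E$ is a cone and $p=p/2+p/2$, the density points of $E$ form an open convex cone.

The two open convex cones obtained from $E_1$ and $E_2$ are disjoint, and their union has full measure. The second is nonempty, because $\tau$ is odd almost everywhere. By separation, $E_1$ is either null or a half-space up to a null set. Using oddness again, we find a unique $T(w)\in S\cup\{0\}$ such that

$$\operatorname{sgn}\langle T(w),u\rangle=-\operatorname{sgn}\langle\tau(u),w\rangle\quad\text{for almost all }u. \tag{7}$$

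We have $T=\tau$ at good points, and $L=T^{-1}(0)$ is a proper linear subspace. Integrating (7) against $u$ gives

$$T(w)=-\sqrt{\pi/2}\int\operatorname{sgn}\langle\tau(u),w\rangle\,u\,d\mu(u).$$

For $w\notin L$ the sign is nonzero almost everywhere, so $T$ is continuous outside $L$ by dominated convergence.

For all $u,w\in\mathbb R^n$ and $\varepsilon=\pm1$ we claim that

$$\varepsilon\langle T(w),u\rangle\ge0\quad\Rightarrow\quad\varepsilon\langle T(u),w\rangle\le0.$$

This is trivial for $u\in L$. For $u\notin L$, approximate $u$ by good points which satisfy both the premise and the equality in (7), and pass to the limit. Taking $u=w$ yields $\langle T(u),u\rangle=0$, so the claim says that $T$ is pseudoaffine.

Lemma 3, applied to the continuous map $w\mapsto\operatorname{dist}(w,L)T(w)$, which vanishes at $0$, gives a nonzero skew-symmetric $A$ with $\tau(v)=Av/\|Av\|$ almost everywhere. Finally, fix $u\in S$. For almost every $v$ with $\langle\theta(u),v\rangle>0$, condition (5) on the closed graph gives $\langle Av,u\rangle\le0$, that is, $\langle Au,v\rangle\ge0$. Hence $Au$ is a nonnegative multiple of $\theta(u)$. □

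For an operator $F$ on $\mathbb R^n$ we write $Z=F^{-1}(0)$ and $\nu(x)=-F(x)/\|F(x)\|$ for $x\notin Z$. We denote by $\sigma$ the support function of $Z$.

**Lemma 6** *Assume (i), (ii) and (iii). Then $Z$ is nonempty, compact and convex, $\nu$ is continuous, and there is $R>0$ such that $\|z\|\le R$ on $Z$ and*

$$\sigma(\nu(x))\le\langle\nu(x),x\rangle\le R,\quad\forall x\notin Z. \tag{8}$$

*Moreover, for all $u\in S$ and $r>0$ there is $x$ with $\operatorname{dist}(x,Z)=r$ and $\nu(x)=u$.*

**Proof** By (i), the set $\mathbb R^n\setminus Z=\bigcup_y\{x:f(x,y)<0\}$ is open. If $x_k\to x\notin Z$ and $\nu(x_k)\to w$, then (i) gives $\langle w,y-x\rangle\ge0$ for every $y\in P(x)$, whence $w=\nu(x)$. So $\nu$ is continuous. Replacing $F$ outside $Z$ by $-\min\{1,\operatorname{dist}(\cdot,Z)\}\nu$, we may assume that $F$ is continuous.

Solve the variational inequality on a closed ball containing $C_0\cup K_0$ in its interior. By (iii) the solution lies in $K_0$, so it is a zero of $F$. Condition (iii) also gives $Z\subseteq K_0$.

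If $z\in Z$, then (ii) implies $f(x,z)\ge0$ for all $x$. Conversely, if this inequality holds for all $x$, taking $x=z+tv$ with $t\downarrow0$ shows that $F(z)=0$. Thus $Z$ is closed and convex, and the first inequality in (8) holds. The second follows from (iii) if $R$ bounds the norm on $C_0\cup K_0$.

Finally, fix $z\in Z$. The map $x\mapsto(x-z)/\|x-z\|$ is a homeomorphism from $\{x:\operatorname{dist}(x,Z)=r\}$ onto $S$. Since $\langle\nu(x),x-z\rangle\ge0$, the map $\nu$ sends this set onto $S$. □

We can now prove the main result.

**Theorem 7** *For $F:\mathbb R^n\to\mathbb R^n$ the following are equivalent:*

- (a) *$f$ satisfies (i), (ii), (iii) and has the finite solvability property on $\mathbb R^n$;*
- (b) *$n$ is even and $F$ is an outer billiard operator of a regular pair $(Z,B)$.*

*In this case $Z$ is the solution set of (VI), the matrix $B$ is unique up to a positive factor, and $f$ has the finite intersection property if and only if $Z$ is a singleton.*

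**Proof** Assume (b). Limits of skew projections are skew projections, so compactness of $Z$ and regularity make $\nu$ continuous. This gives (i).

Let $x\notin Z$ have skew projection $p$, and put $w=B(x-p)$. Since $p+\nu(x)\in P(x)$, condition (iii) holds with $K_0=Z$ and $C_0=\{y:\operatorname{dist}(y,Z)\le1\}$.

Let $a\in P(x)$, so that $a\notin Z$, and let $q$ be a skew projection of $a$. By (4), $\langle B(a-q),a-x\rangle\ge\langle w,a-x\rangle>0$, which is (ii). Moreover,

$$\langle B(a-q),p-x\rangle=\langle w,a-q\rangle=\langle w,a-x\rangle+\langle w,p-q\rangle>0.$$

In other words,

$$\langle F(a),p-x\rangle<0,\quad\forall a\in P(x). \tag{9}$$

Each finite subset of $P(x)$ is therefore solved by $x+t(p-x)$ for large $t$. Since $P(x)$ is empty for $x\in Z$, (a) follows.

Now assume (a). After a translation we have $0\in Z$, and hence $\sigma\ge0$. By (8), for $a\notin Z$,

$$f(a,y)\le0\quad\Rightarrow\quad\langle\nu(a),y\rangle\ge\langle\nu(a),a\rangle\ge\sigma(\nu(a)). \tag{10}$$

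*Step 1: behaviour at infinity.* For each $u\in S$, Lemma 6 provides points $x_k(u)$ such that $\nu(x_k(u))=u$ and $\|x_k(u)\|\to\infty$. We may assume that $x_k(u)/\|x_k(u)\|$ converges to some $\theta(u)\in S$. By (8), $\langle\theta(u),u\rangle=0$.

Suppose that $\langle\theta(u),v\rangle>0$ and $\langle\theta(v),u\rangle>0$. For large $k$, both $\langle v,x_k(u)\rangle$ and $\langle u,x_k(v)\rangle$ exceed $R$. By (8), $x_k(u)\in P(x_k(v))$ and $x_k(v)\in P(x_k(u))$, contrary to (ii). So $\theta$ satisfies (5). Let $A$ be the matrix given by Lemma 5.

*Step 2: use of finite solvability.* For $u\in S$ put

$$D(u)=\{a:\langle u,a\rangle>\sigma(u)\},\qquad\Gamma(u)=\{d:\langle\nu(a),d\rangle\ge0,\ \forall a\in D(u)\}.$$

There are points $x$ with $\nu(x)=u$ arbitrarily close to $Z$, and each finite subset of $D(u)$ lies in $P(x)$ for one of them. Thus $D(u)$ is finitely solvable. We claim that $\Gamma(u)\ne\{0\}$.

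Suppose first that $\langle\nu(a_0),a_0\rangle>0$ for some $a_0\in D(u)$. By (10), a point $y$ solving a finite set $N\subseteq D(u)$ with $a_0\in N$ is nonzero and satisfies $\langle\nu(a),y\rangle\ge0$ on $N$. The claim follows by normalizing $y$ and using the compactness of $S$.

Otherwise $\langle\nu(a),a\rangle=0$ on $D(u)$. By (8) the points $x_k(u)$ lie in $\operatorname{cl}D(u)$, so continuity gives $\langle u,x_k(u)\rangle=0$. Hence $D(u)\subseteq P(x_k(u))$, and (ii) yields $\langle\nu(a),x_k(u)-a\rangle<0$ for $a\in D(u)$. Dividing by $\|x_k(u)\|$, we get $-\theta(u)\in\Gamma(u)$. The claim is proved.

Let $d\in\Gamma(u)$. If $v\in S$ and $\langle-Au,v\rangle=\langle u,Av\rangle>0$, then $\langle u,\theta(v)\rangle>0$. Thus $x_k(v)\in D(u)$ for large $k$, and $\langle v,d\rangle\ge0$. Together with the claim, this shows that

$$\Gamma(u)=\{-tAu:t\ge0\}\quad\text{whenever }Au\ne0. \tag{11}$$

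In particular, by skew-symmetry and homogeneity, for all $u,a\in\mathbb R^n$,

$$\langle u,a\rangle>\sigma(u)\quad\Rightarrow\quad\langle u,A\nu(a)\rangle\ge0. \tag{12}$$

*Step 3: the point of contact.* Let $a\notin Z$ and $b=A\nu(a)\ne0$. If the half-line $\{a-tb:t\ge0\}$ missed $Z$, strict separation would give $u$ with $\langle u,a\rangle>\sigma(u)$ and $\langle u,b\rangle\le0$. Then $u-\varepsilon b$ would violate (12) for small $\varepsilon>0$. Therefore

$$a=p+tA\nu(a)\quad\text{for some }p\in Z,\ t>0. \tag{13}$$

By skew-symmetry and (8), $\langle\nu(a),p\rangle=\langle\nu(a),a\rangle\ge\sigma(\nu(a))$. So $\nu(a)$ is an outer normal to $Z$ at $p$.

*Step 4: $A$ is invertible.* Suppose that $L=\ker A\ne\{0\}$. The range of $A$ is $L^\perp\neq\{0\}$, and (13) shows that

$$\nu(a)\in L,\quad\forall a\notin Z+L^\perp. \tag{14}$$

Fix $u\in S\cap L^\perp$ and $c>R$. For $v\in S\cap L$, the point $cu+cv$ belongs to $D(u)$ and not to $Z+L^\perp$. By (14) and (8), $v\mapsto\nu(cu+cv)$ maps $S\cap L$ into itself with $\langle\nu(cu+cv),v\rangle\ge0$. Hence it is onto.

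For each $w\in S\cap L$ there are thus two points of $D(u)$ at which $\nu$ equals $w$ and $-w$. They form a solvable set, so (10) gives $\sigma(w)+\sigma(-w)\le0$. As $0\in Z$, it follows that $Z\subseteq L^\perp$. Now (14) holds on a dense set, and by continuity all values of $\nu$ lie in $L$. This is impossible, because $u$ is a value of $\nu$.

*Step 5: regularity.* The dimension $n$ is therefore even. Put $B=A^{-1}$. By Step 3, each $x\notin Z$ has a skew projection $p$ with $B(x-p)=\lambda(x)\nu(x)$, where $\lambda$ is positive and bounded on bounded sets.

Let $p'$ be any skew projection of $x$, and let $v\perp\nu(x)$. For small $t>0$, (4) gives

$$\langle\lambda(x+tv)\nu(x+tv)-B(x-p'),v\rangle\ge0.$$

Letting $t\downarrow0$ we obtain $\langle B(x-p'),v\rangle\le0$, and the same holds for $-v$. So $B(x-p')$ is parallel to $\nu(x)$. The pair $(Z,B)$ is regular and (b) holds.

For the remaining assertions, note that

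$$\nu(a+tv)\to\pm Bv/\|Bv\|\quad\text{as }t\to\pm\infty, \tag{15}$$

for all $a$ and all $v\ne0$. Hence $F$ determines the direction of every $Bv$, and so determines $B$ up to a positive factor. If $Z=\{z\}$, then $f(a,z)=0$ for all $a$. Otherwise $\sigma(w)+\sigma(-w)>0$ for some $w\in S$, and by (10) two points at which $\nu$ equals $w$ and $-w$ do not form a solvable set. □

**Remark 1** None of (ii), (iii) and finite solvability can be omitted from (a). Let $n$ be even and $J$ be an orthogonal skew-symmetric matrix. The operators $x$, $-x$ and $Jx-x/(1+\|x\|)$ satisfy all the assumptions except (ii), (iii) and finite solvability, respectively. None of them is an outer billiard operator, since $Z=\{0\}$ and $\langle F(x),x\rangle\ne0$ for $x\neq0$.

The theorem restricts the shape of the solution set.

**Corollary 8** *Consider the solution sets of the operators satisfying condition (a) of Theorem 7. If $n=2$, every nonempty compact convex set occurs. If $n\ge4$ is even, every smooth convex body and every strictly convex body occurs, but no polytope with more than one point does.*

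**Proof** Let $p\ne p'$ be skew projections of $x\notin Z$, and put $w=B(x-p)$, $w'=B(x-p')$. Both summands in (4) vanish. Thus $w$ and $w'$ are orthogonal to $p'-p$ and are outer normals at both points. This is impossible if $Z$ is strictly convex, and it makes $w,w'$ parallel if $Z$ is smooth or $n=2$. In these cases $(Z,B)$ is regular for every $B$.

Let $Z$ be a polytope with an edge $[p,p']$, let $n\ge4$, and let $B$ be arbitrary. The outer normals common to $p$ and $p'$ form a cone with nonempty interior in the subspace $(p'-p)^\perp$, and this subspace contains $b=B(p'-p)$. Take $w$ in that interior, not parallel to $b$, and so long that $w-b$ is in the cone and $x=p+B^{-1}w\notin Z$. Then $p$ and $p'$ are skew projections of $x$, while $B(x-p)=w$ and $B(x-p')=w-b$ are not parallel. So $(Z,B)$ is not regular. □

We next determine the operators on $\mathbb R^n$ to which Theorem 1 applies.

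**Theorem 9** *An operator $F:\mathbb R^n\to\mathbb R^n$ satisfies (i)–(iv) if and only if one of the following holds:*

- (a) *$F(x)=g(x)B(z-x)$ for a positive function $g$, an invertible skew-symmetric matrix $B$ and a point $z$;*
- (b) *$n=2$ and $F$ is an outer billiard operator.*

**Proof** In both cases Theorem 7 gives (i)–(iii), and we may assume that $Z\subseteq C_0$. In case (a), $f(\cdot,z)=0$, so (iv) holds.

In case (b), let $C\supseteq Z$ be compact and convex, and let $x\in C\setminus Z$ have skew projection $p$. The line $\ell$ through $x$ and $p$ is the zero set of $f(x,\cdot)$. Let $y$ be the last point of $\ell\cap C$ in the direction $p-x$. If $a\in P(x)\cap C$ has skew projection $q$, the segment $[q,a]\subseteq C$ meets $\ell$ at a point $c$, and $f(a,c)=0$. Since $y=c+t(p-x)$ with $t\ge0$, (9) gives $f(a,y)\le0$. Hence (iv) holds.

Conversely, assume (i)–(iv). By Theorem 7, $F$ is an outer billiard operator, and it remains to exclude that $n\ge4$ and $Z$ is not a singleton. In that case choose $v\ne0$ such that $e=Bv/\|Bv\|$ satisfies $\sigma(e)+\sigma(-e)>0$.

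With the notation of the proof of Theorem 7, choose $u\in S$ with $u\perp v$ and $Au$ not parallel to $v$. By (11), neither $v$ nor $-v$ belongs to $\Gamma(u)$. So there are $a_+,a_-\in D(u)$ with

$$\langle\nu(a_-),v\rangle<0<\langle\nu(a_+),v\rangle. \tag{16}$$

Enlarge $C_0$ so that it contains $a_\pm$ and a point $x$ with $\nu(x)=u$. Since the zero set of $f(x,\cdot)$ supports $Z$, we have $P(x)=D(u)$.

Put $C_k=C_0+[-k,k]v$. By (iv) and compactness, there is $y_k=c_k+t_kv$, with $c_k\in C_0$, such that $f(a,y_k)\le0$ for all $a\in D(u)\cap C_k$. Taking $a=a_\pm$ and using (16), we see that $(t_k)$ is bounded. A cluster point $y$ of $(y_k)$ then satisfies $f(a_++tv,y)\le0$ for every $t\in\mathbb R$. By (10) and (15), $\langle\pm e,y\rangle\ge\sigma(\pm e)$. Adding these inequalities contradicts the choice of $v$. □

On a single suitable compact set, Theorem 1 applies without the finite intersection property in every even dimension.

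**Example 2** Let $J$ be orthogonal and skew-symmetric, $Z$ the closed unit ball and $B=J^{-1}$. Each $x\notin Z$ is uniquely written as $x=u+sJu$ with $u\in S$ and $s>0$. Put $F(x)=-su$ outside $Z$ and $F=0$ on $Z$.

Let $C$ be the closed ball of radius $\sqrt{1+\rho^2}$ about the origin, where $\rho>0$. For $x=u+sJu\in C\setminus Z$, take $y=u-\rho Ju\in C$. If $a=v+tJv\in P(x)\cap C$, then $0<t\le\rho$ and $\langle u,v\rangle+t\langle u,Jv\rangle>1$. Hence $\langle u,Jv\rangle>0$ and

$$\langle v,y\rangle=\langle u,v\rangle+\rho\langle u,Jv\rangle>1=\langle v,a\rangle,$$

so that $f(a,y)<0$. Thus $f$ has the finite solvability property on $C$, and the restriction of $F$ to $C$ satisfies all the assumptions of Theorem 1. The finite intersection property fails, because $\{x,-x\}$ is not solvable.

## 5 Conclusions

For single-valued operators on $\mathbb R^n$ satisfying (i)–(iii), the finite solvability property characterizes the outer billiard operators. It goes beyond the finite intersection property precisely when there is more than one solution. For continuous operators on a convex body, a difference between the two properties requires a nontrivial continuum of zeros. We have not classified set-valued operators or operators on proper convex subsets. In particular, we do not know whether, for $n\ge4$, the two balls of Example 2 can be replaced by convex bodies other than ellipsoids.

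## References

Albers P, Chavez Caliz A, Tabachnikov S (2024) Outer symplectic billiards. arXiv:2409.07990

Balaj M, Castellani M, Giuli M (2023) New criteria for existence of solutions for equilibrium problems. Comput Manag Sci 20:2

Bianchi M, Hadjisavvas N, Schaible S (2003) On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. J Convex Anal 10:149–168

Cotrina J, Svensson A (2021) The finite intersection property for equilibrium problems. J Global Optim 79:941–957

Hartman P, Stampacchia G (1966) On some non-linear elliptic differential-functional equations. Acta Math 115:271–310

John R (2001) A note on Minty variational inequalities and generalized monotonicity. In: Hadjisavvas N, Martínez-Legaz JE, Penot JP (eds) Generalized convexity and generalized monotonicity. Springer, Berlin, pp 240–246

Kinoshita S (1952) On essential components of the set of fixed points. Osaka Math J 4:19–22

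Tabachnikov S (1995) On the dual billiard problem. Adv Math 115:221–249
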